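\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Normalized Nash Equilibria of Lipschitz Monotone Games from Best Responses Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We consider jointly convex generalized Nash games with a monotone Lipschitz pseudo-gradient. We ask whether a normalized Nash equilibrium can be found when only best responses, that is, maximizers of the Nikaido-Isoda function, are observed. We show that this is achieved by giving the relaxation method a power-law memory. On a compact feasible set the method reaches any prescribed value of the gap function, and it produces an exact equilibrium within an explicit number of steps if the solution set is weakly sharp. For strongly monotone games with condition number $\kappa\geq2$, it reduces the distance to the equilibrium by a factor $\kappa$ with $\kappa^{O(\kappa)}$ best responses, and with $\kappa^{O(\sqrt\kappa)}$ if the feasible set is affine. These bounds do not depend on the number of players or the dimension. In the affine case the order of the exponent is optimal: with enough players and dimensions, every algorithm, even a randomized one, needs $\kappa^{\Omega(\sqrt\kappa)}$ best responses. Finally, the classical relaxation method with small steps converges in all games with $\kappa<1+\sqrt2$. For each $\kappa>1+\sqrt2$ it can fail under every step size rule, even if the equilibrium is weakly sharp.}

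\section{Introduction}

In the games studied by Rosen \cite{rosen}, each of $N$ players chooses a vector $x_i\in\R^{n_i}$ to minimize a loss $\theta_i(x_{-i},x_i)$, and the profile $x\in\R^n$ must lie in a common closed convex set $X$. Let $F=(\nabla_{x_i}\theta_i)_{i=1}^N$ be the pseudo-gradient. The \textit{normalized Nash equilibria} (NNE) are the points $x^*\in X$ with
$$\ip{F(x^*)}{z-x^*}\geq0\quad\text{for all } z\in X,$$
see \cite{facchinei}. We denote their set by $X^*$. They can also be described through the Nikaido-Isoda (NI) function \cite{NI}, regularized with a parameter $a\geq0$ as in \cite{kanzow}:
$$\psi_a(x,y)=\sum_{i=1}^N\big[\theta_i(x_{-i},x_i)-\theta_i(x_{-i},y_i)\big]-\frac a2\norm{x-y}^2 .$$
The gap function $V_a(x)=\max_{y\in X}\psi_a(x,y)$ vanishes at $x\in X$ exactly when $x\in X^*$. We call a maximizer $y(x)$ a \textit{best response} to $x$. If $a=0$ and $X$ is a product set, it is the profile of the players' usual best responses.

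Sultana and Valecha \cite{source} carried weak sharpness \cite{burke,marcotte} over to these games. They proved that it makes the proximal point algorithm terminate when $\psi_a(\cdot,y)$ is convex for some $a>0$, and they bounded the number of steps for quadratic losses. Two features of their result motivate this work. Each proximal step is itself an equilibrium problem. Moreover, the convexity assumption gives
$$\ip{F(y)}{x-y}\leq\psi_a(x,y)\leq\ip{F(x)}{x-y}-\tfrac a2\norm{x-y}^2,$$
so it forces $F$ to be strongly monotone on $X$ and $X^*$ to be a single point. We ask what remains of finite convergence if this assumption is dropped and the only available operation is the convex program that defines $y(x)$.

The standard method based on this operation is the relaxation method
\begin{equation}\label{relax}
x_{k+1}=(1-\lambda_k)x_k+\lambda_k\,y(x_k),\qquad\lambda_k\in[0,1],
\end{equation}
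which includes fictitious play. It converges under convexity-type conditions on the NI function \cite{uryasev,krawczyk,kanzow2}, and its continuous version converges in convex-concave zero-sum games \cite{hofbauer}. For strongly monotone games, Wang et al.\ \cite{wang} proved convergence of unit steps under a condition that becomes stricter as $N$ grows. Monotonicity alone is not enough: see \cite[Example E.1]{parise} for unit steps and \cite[Section 9]{cbr} for continuous time. Corrected proximal best responses for monotone games are studied in \cite{correcting}. We are not aware of an earlier dimension-free guarantee for all Lipschitz monotone games that uses nothing but unregularized best responses.

Throughout, $F$ is $L$-Lipschitz and monotone with modulus $\mu\geq0$, and $\kappa=L/\mu$ if $\mu>0$. We prove the following.
\begin{itemize}
\item[(i)] Let the relaxation method average over all past iterates, with weights that decay like a suitable power of their age. If $X$ is compact, it reaches any prescribed positive value of $V_a$. If $X^*$ is also weakly sharp, it produces an exact NNE within an explicit number of steps (Theorem \ref{monotone}).
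\item[(ii)] If $\kappa\geq2$ and $a=0$, this method halves $\norm{y(x)-x}$ within $\kappa^{O(\kappa)}$ steps for every $X$, and within $\kappa^{O(\sqrt\kappa)}$ steps for affine $X$ (Theorem \ref{strong}).
\item[(iii)] For $\mu>0$, method (\ref{relax}) with small nonsummable steps converges in every game if $2\mu a>L^2-2L\mu-\mu^2$. Under the reverse strict inequality it can fail for all step sizes, even at a weakly sharp NNE (Theorems \ref{below} and \ref{above}). For $a=0$ the threshold is $\kappa=1+\sqrt2$.
\item[(iv)] For $a=0$ and a suitable affine $X$ in high dimension, every randomized algorithm needs $\kappa^{\Omega(\sqrt\kappa)}$ best responses to reduce the distance to the NNE by a factor $\kappa$ (Theorem \ref{lower}).
\end{itemize}
Thus, for affine feasible sets, the last task costs $\exp(\Theta(\sqrt\kappa\ln\kappa))$ best responses. By comparison, $O(\kappa\ln\kappa)$ evaluations of $F$ suffice for it \cite{tseng}.

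Section \ref{prelim} collects the properties of best responses. Section \ref{memory} introduces the method with memory and proves (i) and (ii). Section \ref{threshold} treats the classical method, and Section \ref{bound} proves the lower bound.

\section{Preliminaries and Notations}\label{prelim}

We write $T_X$, $N_X$ and $P_X$ for the tangent cone, the normal cone and the projection, $C^\circ$ for the polar of a cone $C$, and $\mathbb B$ for the closed unit ball. Our standing assumptions are:
\begin{itemize}
\item[(A1)] $X$ is non-empty, closed and convex, and each $\theta_i$ is continuously differentiable on $\R^n$;
\item[(A2)] there are $L>0$ and $\mu\in[0,L]$ such that, for all $x,z\in\R^n$,
$$\norm{F(x)-F(z)}\leq L\norm{x-z},\qquad\ip{F(x)-F(z)}{x-z}\geq\mu\norm{x-z}^2,$$
and $X$ is compact if $\mu=0$.
\end{itemize}
Then $X^*$ is non-empty, closed and convex, and best responses exist. If there are several, $y(x)$ denotes any one of them. If $\mu>0$, the NNE $x^*$ is unique. Put
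$$\mu_a=\mu+a,\quad L_a=L+a,\quad c=\frac{L_a+\mu_a}2,\quad\rho=\frac{L-\mu}2,$$
and $K=(L+L_a)/\mu$ if $\mu>0$. For $x\in X$ define
$$d(x)=y(x)-x,\quad v(x)=-\ip{F(x)}{d(x)},\quad u(x)=-\nabla_y\psi_a(x,y(x))-F(x).$$
An algorithm observes $d$. The quantities $v$ and $u$ occur only in the analysis.

\begin{lemma}\label{basic}
Let $x\in X$, and let $y,d,v,u$ be evaluated at $x$. Then:
\begin{itemize}
\item[(a)] $-F(x)-u\in N_X(y)$;
\item[(b)] $\norm{u-cd}\leq\rho\norm d$, and hence $\norm u\leq L_a\norm d$;
\item[(c)] each of $V_a(x)$, $\mu_a\norm d^2$ and $\norm u^2/L_a$ is at most $v$;
\item[(d)] $\ip{F(y)}{z-y}\geq-(L+L_a)\norm d\norm{z-y}$ for all $z\in X$;
\item[(e)] if $\mu>0$, then $K^{-1}\norm d\leq\norm{x-x^*}\leq K\norm d$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply (A2) to profiles that differ in one block. This shows that the separable function $\varphi=-\psi_a(x,\cdot)$ is $\mu_a$-strongly convex with an $L_a$-Lipschitz gradient. Moreover $\varphi(x)=0$, $\nabla\varphi(x)=F(x)$ and $\nabla\varphi(y)=F(x)+u$. So (a) is the optimality condition for $y$. The standard inequalities for such functions \cite[Section 2.1]{nesterov} give
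$$2c\ip ud\geq\norm u^2+\mu_aL_a\norm d^2,\qquad\ip ud\geq\max\{\mu_a\norm d^2,\norm u^2/L_a\}.$$
The first one is (b). Testing (a) with $x$ gives $\ip ud\leq v$, and convexity gives $V_a(x)=-\varphi(y)\leq v$. This proves (c). Part (d) follows from (a), since $\norm{F(y)-F(x)-u}\leq(L+L_a)\norm d$.

For (e), let $h=x-x^*$. By (a) and the definition of $x^*$, we have $\ip{F(x)-F(x^*)+u}{h+d}\leq0$. Hence $\mu\norm h^2+\mu_a\norm d^2\leq(L+L_a)\norm h\norm d$, which gives both bounds.
\end{proof}

As in \cite{source}, $X^*$ is \textit{weakly sharp} with modulus $\gamma>0$ if
$$-F(x^*)+\gamma\mathbb B\subseteq\bigcap_{z\in X^*}[T_X(z)\cap N_{X^*}(z)]^\circ\quad\text{for all }x^*\in X^*.$$
Write $P=P_{X^*}$. Since $z-Pz\in T_X(Pz)\cap N_{X^*}(Pz)$ for $z\in X$, this implies
\begin{equation}\label{sharp}
\ip{F(x^*)}{z-Pz}\geq\gamma\dist(z,X^*)\quad\text{for all }z\in X,\ x^*\in X^*.
\end{equation}

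\begin{lemma}\label{identify}
Let $X^*$ be weakly sharp with modulus $\gamma$, and let $x\in X$. If $(L+L_a)\norm{d(x)}<\gamma$ or $v(x)<\gamma^2/(4L_a)$, then $y(x)\in X^*$.
\end{lemma}
\begin{proof}
Let $y=y(x)$. By (\ref{sharp}), monotonicity and Lemma \ref{basic}(d),
$$\gamma\norm{y-Py}\leq\ip{F(y)}{y-Py}\leq(L+L_a)\norm{d(x)}\norm{y-Py}.$$
This settles the first case.

In the second case let $\delta=\dist(x,X^*)$, and let $z$ be the point of the segment $[x,Px]$ at distance $s=\min\{\delta,\gamma/L_a\}$ from $x$. Since $\ip{F(x)}{x-Px}\geq\gamma\delta$,
$$v(x)\geq\psi_a(x,z)\geq\gamma s-L_as^2/2\geq\gamma s/2 .$$
Thus $\delta=s<\gamma/(2L_a)$. Also $\norm{u(x)}<\gamma/2$ by Lemma \ref{basic}(c). Lemma \ref{basic}(a) and (\ref{sharp}) with $x^*=Px$ now give
$$0\geq\ip{F(x)+u(x)}{y-Py}\geq\big(\gamma-L\delta-\norm{u(x)}\big)\norm{y-Py}.$$
The bracket is positive, so $y=Py$.
\end{proof}

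\section{Relaxation with Power-Law Memory}\label{memory}

Fix $0<\eta\leq\alpha\leq1/2$ and define
$$b_0=1,\qquad b_t=\prod_{j=1}^t\Big(1-\frac\alpha j\Big),\qquad\omega_t=b_{t-1}-b_t\quad(t\geq1).$$
Then $\omega_t>0$, $\omega_1=\alpha$, $\sum_{j>t}\omega_j=b_t$ and $(1-z)^\alpha=1-\sum_{j\geq1}\omega_jz^j$. Since $b_t\leq(t+1)^{-\alpha}$,
\begin{equation}\label{sumb}
\sum_{t=0}^{T-1}b_t\leq2T^{1-\alpha}.
\end{equation}
Starting from $x_0\in X$, our method is
\begin{equation}\label{method}
x_t=b_tx_0+\sum_{j=1}^t\omega_jx_{t-j}+\eta\,\big(y(x_{t-1})-x_{t-1}\big),\qquad t\geq1.
\end{equation}
As $\eta\leq\omega_1$, the point $x_t$ is a convex combination of $x_0,\dots,x_{t-1}$ and $y(x_{t-1})$. So it lies in $X$.

Scheme (\ref{method}) is the Gr\"unwald-Letnikov discretization \cite{lubich} of the best-response dynamics with a derivative of fractional order $\alpha$. For linear systems, a small order is known to enlarge the region of stability \cite{matignon}. Our nonlinear argument uses a multiplier in the spirit of Zames and Falb \cite{zames}. Non-symmetric multipliers of this kind preserve positivity for gradients of convex functions, but not for general monotone maps \cite{safonov}. The point here is that $(1-z)^\alpha$ depends only on the past and yet is almost symmetric.

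\subsection{An energy estimate}

For square summable sequences $g,h:\mathbb Z\to\R^n$, let $\ip gh_2=\sum_t\ip{g_t}{h_t}$, with norm $\norm\cdot_2$. Define
$$(Dh)_t=\sum_{j\geq1}\omega_j(h_t-h_{t-j}),\qquad E(g,h)=\frac12\sum_{j\geq1}\omega_j\sum_{t}\ip{g_t-g_{t-j}}{h_t-h_{t-j}}.$$
Expanding shows that $E(g,h)=\frac12\ip g{(D+D^*)h}_2$. Let $A(g,h)=\ip g{Dh}_2-E(g,h)$ be the antisymmetric part.

\begin{lemma}\label{sector}
We have
$$|A(g,h)|\leq2\alpha\,E(g,g)^{1/2}E(h,h)^{1/2},\qquad|A(g,h)|\leq\sin\frac{\alpha\pi}2\,\norm g_2\norm{Dh}_2 .$$
If $h$ vanishes outside $[1,T]$, then $\cos(\alpha\pi)\norm{Dh}_2\leq\big(\sum_{t=1}^T\norm{(Dh)_t}^2\big)^{1/2}$.
\end{lemma}
\begin{proof}
The operator $D$ is the Fourier multiplier $m(\vartheta)=(1-e^{i\vartheta})^\alpha$, and $|\arg m|\leq\alpha\pi/2$. The forms $E$ and $A$ correspond to $\re m$ and $i\im m$. We have
$$|\im m|\leq\tan\frac{\alpha\pi}2\,\re m\leq2\alpha\re m,\qquad|\im m|\leq\sin\frac{\alpha\pi}2\,|m|.$$
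The first two claims follow by Plancherel's theorem and the Cauchy-Schwarz inequality. Similarly, $\re m^2\geq\cos(\alpha\pi)|m|^2$ gives $\cos(\alpha\pi)\norm{Dh}_2^2\leq\ip{Dh}{D^*h}_2$. Here $Dh$ vanishes for $t<1$ and $D^*h$ vanishes for $t>T$. Since $\norm{D^*h}_2=\norm{Dh}_2$, the last claim follows.
\end{proof}

Now fix a run of (\ref{method}) and an integer $T\geq1$. For $1\leq t\leq T$ put
$$h_t=x_t-x_0,\quad f_t=F(x_t),\quad g_t=F(x_t)-F(x_0),\quad\mathbf d_t=d(x_{t-1}),$$
and extend these four sequences by zero. Let $S=\sum_{t=0}^{T-1}v(x_t)$. Then (\ref{method}) reads
\begin{equation}\label{Dh}
(Dh)_t=\eta\,\mathbf d_t\qquad(1\leq t\leq T).
\end{equation}

\begin{lemma}\label{energy}
We have $E(g,h)\geq\mu E(h,h)$, and
\begin{gather}
\ip f{Dh}_2\leq-\eta S+2L\eta^2\norm{\mathbf d}_2^2,\label{upper}\\
\ip f{Dh}_2\geq(\mu-2\alpha L)E(h,h)+\sum_{s=1}^Tb_{T-s}\ip{F(x_0)}{h_s},\label{low}\\
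E(h,h)\geq\frac12\sum_{s=1}^T(b_{T-s}+b_{s-1})\norm{h_s}^2.\label{boundary}
\end{gather}
\end{lemma}
\begin{proof}
By (\ref{Dh}), for $1\leq t\leq T$ the vector $x_t-x_{t-1}$ is the coefficient of $z^t$ in $\eta(1-z)^{1-\alpha}\sum_s\mathbf d_sz^s$. The absolute values of the coefficients of $(1-z)^{1-\alpha}$ sum to $2$. Hence
\begin{equation}\label{delay}
\Big(\sum_{t=1}^T\norm{F(x_t)-F(x_{t-1})}^2\Big)^{1/2}\leq2L\eta\norm{\mathbf d}_2 .
\end{equation}
As $\ip f{Dh}_2=\eta\sum_{t=1}^T\ip{F(x_t)}{d(x_{t-1})}$, this gives (\ref{upper}).

The identity $g_t=F(x_0+h_t)-F(x_0)$ holds for every $t\in\mathbb Z$. Applying (A2) to each term of $E$ gives $E(g,h)\geq\mu E(h,h)$ and $E(g,g)\leq L^2E(h,h)$. By Lemma \ref{sector}, $\ip g{Dh}_2\geq(\mu-2\alpha L)E(h,h)$. Together with $\sum_{t=1}^T(Dh)_t=\sum_sb_{T-s}h_s$, this proves (\ref{low}). For (\ref{boundary}), keep only those terms of $E(h,h)$ in which exactly one of $t$ and $t-j$ lies in $[1,T]$.
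\end{proof}

\subsection{Convergence and finite termination}

\begin{theorem}\label{monotone}
Assume (A1) and (A2), and let $X$ be compact with diameter $R>0$. Put $G_0=\max_{z\in X}\ip{F(x_0)}{x_0-z}$, and run (\ref{method}) with $\eta=\alpha\leq1/2$. Then, for every $a\geq0$ and $T\geq1$,
\begin{equation}\label{average}
\frac1T\sum_{t=0}^{T-1}V_a(x_t)\leq\frac1T\sum_{t=0}^{T-1}v(x_t)\leq4\alpha LR^2+\frac{2G_0}{\alpha T^\alpha}.
\end{equation}
If $X^*$ is weakly sharp with modulus $\gamma$ and
$$\alpha\leq\frac{\gamma^2}{32L_aLR^2},\qquad T>\Big(\frac{16L_aG_0}{\alpha\gamma^2}\Big)^{1/\alpha},$$
then $y(x_t)\in X^*$ for some $t<T$.
\end{theorem}
\begin{proof}
By (\ref{Dh}), $E(h,h)=\alpha\ip h{\mathbf d}_2\leq\alpha TR^2$. So (\ref{upper}), (\ref{low}) and (\ref{sumb}) give
$$-2\alpha^2LTR^2-2G_0T^{1-\alpha}\leq-\alpha S+2\alpha^2LTR^2 .$$
With Lemma \ref{basic}(c), this is (\ref{average}). Under the additional assumptions the right side of (\ref{average}) is less than $\gamma^2/(4L_a)$, and Lemma \ref{identify} applies.
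\end{proof}

\begin{remark}
Unlike \cite[Theorem 5.1]{source}, Theorem \ref{monotone} covers solution sets with more than one point, needs no convexity of $\psi_a(\cdot,y)$, and solves no auxiliary equilibrium problem. In exchange, it assumes that $F$ is Lipschitz and $X$ is compact. The bound on the average of $v(x_t)$ uses only that $y(x_t)\in X$. It therefore holds for any rule that proposes feasible deviations.
\end{remark}

\begin{theorem}\label{strong}
Assume (A1) and (A2) with $\mu>0$, and let $a\geq0$. Suppose that either
\begin{itemize}
\item[(a)] $\alpha=\eta=1/(4\kappa)$, or
\item[(b)] $X$ is an affine subspace, $\alpha=1/(16\sqrt\kappa)$ and $\eta=1/(16\kappa)$.
\end{itemize}
Let $x\in X$ and run (\ref{method}) from $x_0=y(x)$. Then, for every $T\geq1$,
\begin{equation}\label{rate}
\min_{0\leq t<T}\norm{d(x_t)}^2\leq16\kappa K^2\,T^{-\alpha}\norm{d(x)}^2 .
\end{equation}
\end{theorem}
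\begin{proof}
Let $r=\mu K\norm{d(x)}$. Lemma \ref{basic} gives $\ip{F(x_0)}{h_s}\geq-r\norm{h_s}$ and $\mu\norm{\mathbf d}_2^2\leq S$. It is therefore enough to prove
\begin{equation}\label{goal}
S\leq16\kappa r^2T^{1-\alpha}/\mu .
\end{equation}

(a) Here $\mu-2\alpha L=\mu/2$. By (\ref{low}), (\ref{boundary}) and (\ref{sumb}),
$$\ip f{Dh}_2\geq\sum_{s=1}^Tb_{T-s}\Big(\frac\mu4\norm{h_s}^2-r\norm{h_s}\Big)\geq-\frac{2r^2}\mu T^{1-\alpha}.$$
By (\ref{upper}), the left side is at most $-\eta S/2$. This gives (\ref{goal}).

(b) Replace the values of $F$ by their projections onto the subspace parallel to $X$. This does not change $v$, and Lemma \ref{energy} and (\ref{delay}) remain valid. Lemma \ref{basic}(a) now gives $\norm{F(x_t)}\leq\norm{u(x_t)}$. By Lemma \ref{basic}(c), (\ref{delay}) and $L_a/\mu_a\leq\kappa$,
$$\norm f_2\norm{\mathbf d}_2\leq\big(\sqrt{L_aS}+2L\eta\norm{\mathbf d}_2\big)\norm{\mathbf d}_2\leq\Big(\sqrt\kappa+\frac18\Big)S .$$
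For $\alpha\leq1/16$ we have $\sin(\alpha\pi/2)\leq2\alpha\cos(\alpha\pi)$. Hence the last two claims of Lemma \ref{sector} and (\ref{Dh}) give
$$|A(f,h)|\leq2\alpha\eta\norm f_2\norm{\mathbf d}_2\leq\eta S/4 .$$
The sequence $f-g$ equals $F(x_0)$ on $[1,T]$ and vanishes elsewhere. So, by Lemma \ref{energy},
\begin{align*}
E(f,h)&=E(g,h)+\frac12\sum_{s=1}^T(b_{T-s}+b_{s-1})\ip{F(x_0)}{h_s}\\
&\geq\frac12\sum_{s=1}^T(b_{T-s}+b_{s-1})\big(\mu\norm{h_s}^2-r\norm{h_s}\big)\geq-\frac{r^2}{2\mu}T^{1-\alpha}.
\end{align*}
By (\ref{upper}), $E(f,h)+A(f,h)\leq-7\eta S/8$. Thus $\eta S/2\leq r^2T^{1-\alpha}/(2\mu)$, which is (\ref{goal}).
\end{proof}

Let a \textit{cycle} consist of running the method of Theorem \ref{strong} with
$$T=\lceil(64\kappa K^2)^{1/\alpha}\rceil$$
and replacing $x$ by a point $x_t$ that attains the minimum in (\ref{rate}). Once $y(x)$ is known, a cycle costs $T$ best responses, and it at least halves $\norm{d(x)}$. Lemmas \ref{basic}(e) and \ref{identify} give the following.

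\begin{corollary}\label{cycles}
Under the assumptions of Theorem \ref{strong}, the point $x^{(k)}$ obtained from $x$ after $k$ cycles satisfies $\norm{x^{(k)}-x^*}\leq2^{-k}K^2\norm{x-x^*}$. If $\{x^*\}$ is weakly sharp with modulus $\gamma$, then $y(x^{(k)})=x^*$ as soon as $2^k>(L+L_a)\norm{d(x)}/\gamma$.
\end{corollary}

\section{The Threshold for the Classical Relaxation Method}\label{threshold}

We now determine when (\ref{relax}) is sufficient. Let $\mu>0$ and put $\delta=\mu-L\rho/c$. Then
$$\delta>0\iff2\mu a>L^2-2L\mu-\mu^2,$$
and for $a=0$ this means $\kappa<1+\sqrt2$. Our Lyapunov function is Fukushima's gap function \cite{fukushima} with the particular parameter $c$:
$$W(x)=\max_{z\in X}\Big\{\ip{F(x)}{x-z}-\frac c2\norm{x-z}^2\Big\}.$$

\begin{theorem}\label{below}
Assume (A1), (A2) and $\delta>0$. Let $x_0\in X$ and $0\leq\lambda_k\leq\min\{1,c\delta/L^2\}$. Then (\ref{relax}) satisfies
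$$W(x_{k+1})\leq\Big(1-\frac{\lambda_k\delta}{4c}\Big)W(x_k).$$
If $\sum_k\lambda_k=\infty$, then $x_k\to x^*$. If in addition $\{x^*\}$ is weakly sharp, then $y(x_k)=x^*$ for all large $k$.
\end{theorem}
\begin{proof}
Write $x=x_k$, $\lambda=\lambda_k$, $x'=x+\lambda d$ and $\Delta=F(x')-F(x)$. The maximizer in $W(x)$ is $y_0=P_X(x-F(x)/c)$. Put
$$d_0=y_0-x,\qquad q=-F(x)-cd_0\in N_X(y_0),\qquad s=\ip q{d_0}\geq0 .$$
Then $W(x)=s+\frac c2\norm{d_0}^2$. Since $\ip q{z-y_0}\leq0$ for $z\in X$,
$$W(x')\leq\frac{\norm{F(x')+q}^2}{2c}+\ip q{y_0-x'}=W(x)-\ip{d_0}\Delta+\frac{\norm\Delta^2}{2c}-\lambda\ip qd .$$
Let $w=y-y_0=d-d_0$. By Lemma \ref{basic}(a), the vector $-F(x)-u=q-cw-(u-cd)$ has a non-negative inner product with $w$. With Lemma \ref{basic}(b), this gives
$$0\leq-\ip qw\leq\rho\norm d\norm w-c\norm w^2 .$$
In particular $\norm w\leq\rho\norm d/c$. By (A2), $-\ip{d_0}\Delta\leq\lambda(-\mu\norm d^2+L\norm d\norm w)$. Therefore
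$$W(x')-W(x)\leq\lambda\Big(-s-\mu\norm d^2+(L+\rho)\norm d\norm w-c\norm w^2+\frac{\lambda L^2}{2c}\norm d^2\Big).$$
As $\rho\leq L$, the right side increases with $\norm w$ on $[0,\rho\norm d/c]$. Its value at the right endpoint is at most $-\lambda(s+\delta\norm d^2/2)$. Since $\norm{d_0}\leq2\norm d$, we have $W(x)\leq s+2c\norm d^2$, and the first claim follows.

Finally, $(1-\rho/c)\norm d\leq\norm{d_0}\leq(2W(x)/c)^{1/2}$. So $d(x_k)\to0$ if $\sum_k\lambda_k=\infty$, and Lemmas \ref{basic}(e) and \ref{identify} apply.
\end{proof}

The converse and the lower bound both rest on the next lemma. It shows that, when there are many players, the curvature seen by a single player can be prescribed independently of the pseudo-gradient along symmetric profiles. We write $[\xi]=(1+\norm\xi^2)^{1/2}$.

\begin{lemma}\label{realize}
Let $0<\mu<\mu'\leq L'<L$, $a\geq0$ and $M>0$. There is an integer $N$ with the following property. Let $f:\R^m\to\R^m$ be affine, $\mu'$-strongly monotone and $L'$-Lipschitz, with $\norm{f(0)}\leq M$. Let $H$ be a smooth map from $\R^m$ to the symmetric $m\times m$ matrices, with spectrum in $[\mu',L']$ and $\norm{H'(\xi)}\leq M/[\xi]$.

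Then there are smooth losses for $N$ players with strategies in $\R^m$ whose pseudo-gradient satisfies the inequalities in (A2). At each $x=(\xi,\dots,\xi)$ we have $F(x)=(f(\xi),\dots,f(\xi))$, and the unconstrained maximizer of $\psi_a(x,\cdot)$ is $(Y(\xi),\dots,Y(\xi))$, where
$$Y(\xi)=\xi-(H(\xi)+aI)^{-1}f(\xi).$$
\end{lemma}
\begin{proof}
Let $\bar x$ be the mean of the $x_i$, and put $w=(x_i-\bar x)_{i=1}^N$. Let $m_i=\bar x-w_i/(N-1)$ be the mean strategy of the rivals of player $i$, and put $z_i=x_i-m_i=Nw_i/(N-1)$.

Fix a small $\sigma>0$. Choose $r_0>0$ and a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,r_0]$, vanishes on $[\sigma,\infty)$, and satisfies $|r\chi_0'(r)|,|r^2\chi_0''(r)|\leq\sigma$. A slowly varying function of $\ln r$ will do. Put $\chi(x)=\chi_0\big(\norm w/(\sqrt N[\bar x])\big)$ and $\tilde H=H-L'I$, and define
$$\theta_i(x)=\ip{f(m_i)}{x_i}+\frac{L'}2\norm{z_i}^2+\chi(x)\,Q_i(x),\qquad Q_i=\frac12\ip{\tilde H(m_i)z_i}{z_i}.$$
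Since $m_i$ does not depend on $x_i$,
\begin{equation}\label{Fi}
F_i(x)=f(m_i)+\big(L'I+\chi\tilde H(m_i)\big)z_i+Q_i\nabla_{x_i}\chi .
\end{equation}

We differentiate in a unit direction $k\in(\R^m)^N$. The implied constants below depend only on $L'$ and $M$. On the support of $\chi$ we have $\norm w\leq\sigma\sqrt N[\bar x]$, and so $\norm{m_i-\bar x}\leq2\sigma[\bar x]$. The derivatives of $\bar x$ and $m_i$ are $O(N^{-1/2})$. Thus, on this support and for $w\neq0$,
\begin{gather*}
\norm{\nabla\chi}=O(\sigma/\norm w),\qquad\norm{\nabla^2\chi}=O(\sigma/\norm w^2),\\
\norm{\partial_k(\tilde H(m_i))}=O(\sigma/\norm w),\qquad\norm{\tilde H(m_i)-\tilde H(\bar x)}=O(\sigma),\\
|Q_i|=O(\norm w^2),\qquad|\partial_kQ_i|=O(\norm w).
\end{gather*}
Hence the last terms of (\ref{Fi}), taken together over all $i$, have a derivative of norm $O(\sigma)$. Since $\norm{(z_i)_i}\leq2\norm w$, the same holds for the terms in which the derivative falls on $\chi\tilde H(m_i)$. Therefore
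$$F'(x)k=\Big(f'\bar k+\big((1-\chi)L'I+\chi H(\bar x)\big)(k_i-\bar k)\Big)_{i=1}^N+O(\sigma+1/N).$$
This extends to $w=0$ by continuity, and it is immediate off the support of $\chi$. The main term preserves the subspace of symmetric profiles and its orthogonal complement. On each of them it is $\mu'$-strongly monotone and has norm at most $L'$. So the inequalities in (A2) hold if $\sigma$ is small and $N$ is large.

Formula (\ref{Fi}) gives $F_i(\xi,\dots,\xi)=f(\xi)$. Now replace the $i$-th entry of $(\xi,\dots,\xi)$ by $Y(\xi)$. Since $\norm{Y(\xi)-\xi}\leq(M+L')[\xi]/\mu'$, the new profile has $\norm w<r_0\sqrt N[\bar x]$ once $N$ is large, uniformly in $\xi$. So $\chi=1$ near it, and there
$$F_i+a(Y(\xi)-\xi)=f(\xi)+(H(\xi)+aI)(Y(\xi)-\xi)=0 .$$
This is the optimality condition for the $i$-th block of the maximizer.
\end{proof}

\begin{theorem}\label{above}
Let $0<\mu\leq L$ and $a\geq0$ satisfy $\delta<0$. There are a game satisfying (A1) and (A2), with a weakly sharp NNE $x^*$, and a point $x_0\in X$ with the following property. For every choice of $\lambda_k\in[0,1]$, the iterates of (\ref{relax}) satisfy $\norm{x_k-x^*}\geq1$ and $\norm{y(x_k)-x^*}\geq1$ for all $k$. If weak sharpness is not required, one can take $X=\R^n$.
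\end{theorem}
\begin{proof}
Choose $\mu<\mu_1<\mu'<L'<L_1<L$ with $\rho'L'>c'\mu'$, where $\rho'=(L'-\mu')/2$ and $c'=a+(L'+\mu')/2$. Identify $\R^2$ with $\mathbb C$, and take $p\in\mathbb C$ with $\re p=\mu'$ and $|p|=L'$. Let $\phi$ be a smooth function with $|\phi|\leq1$ and $\phi(\xi)=p\xi/(L'\overline\xi)$ for $|\xi|\geq1$. Put
$$f(\xi)=p\xi,\qquad H(\xi)k=\tfrac12(L'+\mu')k+\rho'\phi(\xi)\overline k .$$
The real-linear map $k\mapsto\phi\overline k$ is symmetric with eigenvalues $\pm|\phi|$. So Lemma \ref{realize} gives a game with constants $\mu_1,L_1$ and equilibrium $0$. For $|\xi|\geq1$ we have $(H+aI)^{-1}k=(c'k-\rho'\phi\overline k)/(c'^2-\rho'^2)$, and hence
$$Y(\xi)=(1+\zeta)\xi,\qquad\zeta=\frac{\rho'L'-c'p}{c'^2-\rho'^2},\qquad\re\zeta>0 .$$
Start from a symmetric profile with $|\xi_0|=4$. The iterates stay symmetric, and $|\xi_{k+1}|=|1+\lambda_k\zeta||\xi_k|\geq|\xi_k|$. This proves the claim for $X=\R^n$.

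To obtain weak sharpness, add a player with strategy $s\in\R$ and loss $\mu's^2/2+\epsilon s(2-[x])$, where $\epsilon=\min\{\mu_1-\mu,L-L_1\}$. The enlarged game satisfies (A2). Let
$$X=\{(x,s):s\geq\epsilon'\norm x\},\qquad\epsilon'=\frac\epsilon{2(\mu'+a)|1+\zeta|}.$$
The pseudo-gradient at the vertex of this cone is $(0,\epsilon)$, so the vertex is a weakly sharp NNE. Suppose $(x,s)\in X$ and $x$ is symmetric with $|\xi|\geq4$. The unconstrained best response of the new player is then
$$\frac{as+\epsilon([x]-2)}{\mu'+a}\geq\frac{\epsilon\norm x}{2(\mu'+a)}=\epsilon'\norm{(1+\zeta)x}.$$
So the unconstrained maximizer is feasible, and the original players move as before.
\end{proof}

\begin{remark}
Rotating counterexamples to the convergence of best-response dynamics already appear in \cite[Section 9]{cbr}. What Theorems \ref{below} and \ref{above} supply is the exact threshold, uniformly in $N$ and $X$. We do not decide the case $\delta=0$.
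\end{remark}

\section{A Lower Bound for All Best-Response Algorithms}\label{bound}

In this section $a=0$. A \textit{best-response algorithm} knows $X$, $\mu$ and $L$. It chooses points $x\in X$ adaptively, possibly at random, receives $y(x)$ exactly, and finally returns a point $\hat x$. Its computations are otherwise unrestricted. Lower bounds for best-response oracles in finite zero-sum games were proved by Hazan and Koren \cite{hazan}.

\begin{theorem}\label{lower}
Let $\kappa\geq1000$. There are integers $N$ and $m$ such that the following holds for $X=\{x\in(\R^m)^N:x_1=\dots=x_N\}$. For every best-response algorithm that makes fewer than $\lfloor\kappa^{\sqrt\kappa/120}\rfloor$ queries, there is a game with smooth losses, satisfying (A1) and (A2) with $L/\mu=\kappa$, on which
$$\norm{\hat x-x^*}>\norm{x^*}/\kappa$$
with probability at least $1/2$.
\end{theorem}

The proof hides a chain of coordinates by a random rotation, as in \cite{carmon}. The chain is measured in a weighted norm whose coordinate vectors form a conditional basis of the type studied by Helson and Szeg\H{o} \cite{helson}.

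\begin{proof}
Put $L=4$, $\mu=4/\kappa$, $\nu=8/\kappa$, $\epsilon=30/\sqrt\kappa<1$ and $T=\lfloor\kappa^{\sqrt\kappa/120}\rfloor$. Then $T^\epsilon\leq\kappa^{1/4}$.

\medskip\noindent\textit{Step 1: the chain.} For $p\in\R^T$ let $\hat p(\vartheta)=\sum_jp_je^{ij\vartheta}$. Define the real bilinear forms
$$(p,q)_\epsilon=\frac1{2\pi}\int_0^{2\pi}|1-e^{i\vartheta}|^{1-\epsilon}\,\hat p\,\overline{\hat q}\,d\vartheta,\qquad B(p,q)=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\vartheta})^{1-\epsilon}\,\hat p\,\overline{\hat q}\,d\vartheta .$$
Let $\mathcal H$ be $\R^T$ with the inner product $(\cdot,\cdot)_\epsilon$. Then
$$|B(p,q)|\leq\norm p_\epsilon\norm q_\epsilon,\qquad B(p,p)\geq\sin(\epsilon\pi/2)\norm p_\epsilon^2\geq\epsilon\norm p_\epsilon^2 .$$
Let $\mathcal H_s$ consist of the vectors supported in $\{1,\dots,s\}$, and let $\Pi_s$ be the orthogonal projection of $\mathcal H$ onto it. Let $q^{(s)}$ be the truncation of $q$ to its first $s$ coordinates. The matrix of $B$ is triangular, so $B(q^{(s)},q^{(s)})=B(q,q^{(s)})$. It follows that
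\begin{equation}\label{basis}
\norm{q^{(s)}}_\epsilon\leq\norm q_\epsilon/\epsilon .
\end{equation}
Let $\mathbf 1_s$ be the indicator of $\{1,\dots,s\}$. Then $B(\mathbf 1_s,\mathbf 1_s)$ is the coefficient of $z^{s-1}$ in $(1-z)^{-1-\epsilon}$, which is $\prod_{j<s}(1+\epsilon/j)\leq3T^\epsilon$. Hence
\begin{equation}\label{ones}
\nu\norm{\mathbf 1_s}_\epsilon^2\leq3\nu\kappa^{1/4}/\epsilon\leq1/2 .
\end{equation}

Define an affine map $\Phi:\mathcal H\to\mathcal H$ by
$$(\Phi(p),q)_\epsilon=\sum_{j=1}^T(p_j-p_{j-1})q_j,\qquad\text{where }p_0=1 .$$
The form of its linear part has the symbol $1-e^{i\vartheta}$, so $\Phi$ is monotone and $2$-Lipschitz. From $(p_j-p_{j-1})p_j\geq(p_j^2-p_{j-1}^2)/2$ we get $(\Phi(p),p)_\epsilon\geq-1/2$ for all $p$. If $p\in\mathcal H_{s-1}$ with $s\leq T$, then $(\Phi(p),\mathbf 1_s)_\epsilon=-1$, and $(\Phi(p),q)_\epsilon=(\Phi(p),q^{(s)})_\epsilon$ for all $q$. With (\ref{basis}), this gives
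\begin{equation}\label{chain}
(\Phi(p),p-\mathbf 1_s)_\epsilon\geq\frac12,\qquad\norm{\Phi(p)}_\epsilon\leq\frac1\epsilon\norm{\Pi_s\Phi(p)}_\epsilon\qquad(p\in\mathcal H_{s-1}).
\end{equation}

\medskip\noindent\textit{Step 2: the hidden operator.} Let $m>T$ and let $U:\mathcal H\to\R^m$ be a linear isometry. Let $e_1,\dots,e_T$ be the images of the Gram-Schmidt basis, so that $e_1,\dots,e_s$ span $U\mathcal H_s$. Define
$$f(\xi)=\nu\xi+U\Phi(U^*\xi),\qquad G_s(\xi)=\nu\xi+U\Pi_s\Phi(\Pi_{s-1}U^*\xi)\quad(1\leq s\leq T).$$
The map $f$ is $\nu$-strongly monotone and $3$-Lipschitz. Its zero $\xi^*$ satisfies $\nu\norm{\xi^*}^2\leq1/2$, because $\ip{f(\xi^*)}{\xi^*}=0$. The map $G_s$ depends on $U$ only through $e_1,\dots,e_s$. Put $\Lambda(\xi)=(\nu/2+\nu^2\norm\xi^2)^{1/2}\geq\nu[\xi]$.

Suppose first that $\ip{e_j}\xi=0$ for all $j\geq s$. Let $p=U^*\xi\in\mathcal H_{s-1}$ and $r=\norm{\xi-U\mathbf 1_s}$. By (\ref{chain}) and (\ref{ones}),
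$$\ip{G_s}{\xi-U\mathbf 1_s}\geq\frac12+\frac\nu2\big(\norm\xi^2+r^2-\norm{\mathbf 1_s}_\epsilon^2\big)\geq\frac{\Lambda^2}{2\nu}+\frac{\nu r^2}2 .$$
Thus $r>0$ and $\norm{G_s}\geq\Lambda$. In particular $\norm{\Pi_s\Phi(p)}_\epsilon=\norm{G_s-\nu\xi}\leq2\norm{G_s}$. The vector $f-G_s=U(I-\Pi_s)\Phi(p)$ is orthogonal to $G_s$. So (\ref{chain}) gives
$$\ip f{G_s}=\norm{G_s}^2,\qquad\Lambda\leq\norm{G_s}\leq\norm f\leq3\norm{G_s}/\epsilon .$$
Next let $\xi$ lie in
$$\Omega_s=\{\xi:|\ip{e_j}\xi|\leq\tau[\xi]\text{ for all }j\geq s\}.$$
Deleting its components along $e_s,\dots,e_T$ changes $\xi$, $f$ and $G_s$ by at most $3\tau\sqrt T[\xi]$. Hence we can fix $\tau>0$, depending only on $\kappa$, so that on $\Omega_s$
\begin{equation}\label{angle}
\ip f{G_s}\geq\frac12\norm{G_s}^2,\qquad\norm f\leq\frac4\epsilon\norm{G_s},\qquad\min\{\norm f,\norm{G_s}\}\geq\frac\Lambda2 .
\end{equation}

\medskip\noindent\textit{Step 3: the game.} Let $\beta=32/\epsilon^2$. On a neighborhood of $\Omega_s$ define
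$$H_s=\frac{ff^\top}{\ip f{G_s}}+\beta\Big(I-\frac{G_sG_s^\top}{\norm{G_s}^2}\Big),$$
so that $H_sG_s=f$. At a point of $\Omega_s$, take a plane that contains $f$ and $G_s$. By (\ref{angle}), the restriction of $H_s$ to this plane has trace at most $2\beta$ and determinant $\beta\ip f{G_s}/\norm{G_s}^2\geq\beta/2$. On the orthogonal complement $H_s=\beta I$. So the spectrum of $H_s$ lies in $[1/4,2\beta]$. Put also $G_{T+1}=f$ and $H_{T+1}=I$.

Choose a smooth $\sigma:\R\to[0,1]$ that vanishes on $[-\tau/2,\tau/2]$ and equals $1$ outside $(-\tau,\tau)$. Let $\sigma_0=1$, $\sigma_j=\sigma(\ip{e_j}\xi/[\xi])$ and
$$\pi_s=\sigma_{s-1}\prod_{j=s}^T(1-\sigma_j)\qquad(1\leq s\leq T+1).$$
These functions form a smooth partition of unity, and $\pi_s$ is supported in $\Omega_s$ for $s\leq T$. Define
$$H=4\nu\Big(\sum_{s=1}^{T+1}\pi_sH_s^{-1}\Big)^{-1}.$$
Its spectrum lies in $[\nu,8\nu\beta]\subseteq[\nu,3]$. The maps $f$ and $G_s$ are affine. On $\Omega_s$ their norms are comparable to $[\xi]$, and $\ip f{G_s}$ is comparable to $[\xi]^2$, with constants depending only on $\kappa$. Hence $\norm{H'(\xi)}\leq M/[\xi]$ and $\norm{f(0)}\leq M$ for some $M$ that depends only on $\kappa$.

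Apply Lemma \ref{realize} with $\mu'=\nu$ and $L'=3$. It gives a game whose number of players does not depend on $U$. Identify $X$ with $\R^m$. The NNE is then $\xi^*$, and the best response to $\xi$ is
\begin{equation}\label{answer}
Y(\xi)=\xi-\frac1{4\nu}\sum_{s=1}^{T+1}\pi_s(\xi)G_s(\xi).
\end{equation}

\medskip\noindent\textit{Step 4: the algorithm.} Projecting the output onto $X$ does not increase its error. So we may assume that the algorithm queries $\xi^1,\dots,\xi^{T-1}$ and returns $\xi^T$, all in $\R^m$. We may also assume that it is defined for arbitrary answers. Choose $U$ uniformly at random.

Consider the auxiliary run in which the $k$-th query is answered by (\ref{answer}) with $\sigma_j$ replaced by $0$ for all $j\geq k$. This answer depends on $U$ only through $e_1,\dots,e_k$. So in this run $\xi^k$ is determined by $e_1,\dots,e_{k-1}$ and the random choices of the algorithm. Given these, each $e_j$ with $j\geq k$ is uniform on the unit sphere of a subspace of dimension at least $m-T$. By Chebyshev's inequality, with probability at least $1-4T^2/(\tau^2(m-T))$,
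$$|\ip{e_j}{\xi^k}|\leq\tau[\xi^k]/2\qquad\text{for all }1\leq k\leq j\leq T .$$
Choose $m$ so that this probability is at least $1/2$. On this event the auxiliary run coincides with the true run, and $\xi^T\in\Omega_T$. Then (\ref{angle}) gives
$$\norm{\xi^T-\xi^*}\geq\frac{\norm{f(\xi^T)}}3\geq\frac16\sqrt{\frac\nu2}=\frac4{3\kappa}\cdot\frac1{\sqrt{2\nu}}>\frac{\norm{\xi^*}}\kappa .$$
By averaging, there is a fixed $U$ for which this holds with probability at least $1/2$.
\end{proof}

For $a=0$ we have $K=2\kappa$. In the affine case a cycle therefore has length $\lceil(256\kappa^3)^{16\sqrt\kappa}\rceil$, and $\lceil\log_2(4\kappa^3)\rceil$ cycles reduce the distance to $x^*$ by a factor $\kappa$. Combining Corollary \ref{cycles} with Theorem \ref{lower}, we obtain the following.

\begin{corollary}
Consider all games satisfying (A1) and (A2) with $L/\mu=\kappa$ and an affine feasible set, with any number of players and in any dimension. Let $Q(\kappa)$ be the least number of unregularized best responses that always suffices to reduce the distance from a given feasible point to the NNE by a factor $\kappa$. Then
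$$\ln Q(\kappa)=\Theta(\sqrt\kappa\,\ln\kappa)\qquad(\kappa\to\infty).$$
This holds for deterministic algorithms, and for randomized ones with success probability $2/3$. The restarted method (\ref{method}) attains this order.
\end{corollary}

\begin{remark}
For general convex $X$, our results place the corresponding exponent between the orders $\sqrt\kappa\ln\kappa$ and $\kappa\ln\kappa$, and we do not close this gap. The games in Theorem \ref{lower} have very many players and a very large dimension, and their equilibria are not weakly sharp. So the theorem does not show that the number of steps in Theorem \ref{monotone} is optimal.
\end{remark}

\begin{thebibliography}{99}
\bibitem{burke} J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993).
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
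\bibitem{cbr} Continuous best-response dynamics in concave games, preprint, arXiv:2612.39751 (2026).
\bibitem{correcting} Correcting best responses: decision-dependent proximal point methods for monotone games, preprint, arXiv:2612.21003 (2026).
\bibitem{facchinei} F. Facchinei, A. Fischer, V. Piccialli, On generalized Nash games and variational inequalities, Oper. Res. Lett. 35 (2007).
\bibitem{fukushima} M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992).
\bibitem{hazan} E. Hazan, T. Koren, The computational power of optimization in online learning, Proc. 48th ACM STOC (2016).
\bibitem{helson} H. Helson, G. Szeg\H{o}, A problem in prediction theory, Ann. Mat. Pura Appl. 51 (1960).
\bibitem{kanzow} A. von Heusinger, C. Kanzow, Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions, Comput. Optim. Appl. 43 (2009).
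\bibitem{kanzow2} A. von Heusinger, C. Kanzow, Relaxation methods for generalized Nash equilibrium problems with inexact line search, J. Optim. Theory Appl. 143 (2009).
\bibitem{hofbauer} J. Hofbauer, S. Sorin, Best response dynamics for continuous zero-sum games, Discrete Contin. Dyn. Syst. Ser. B 6 (2006).
\bibitem{krawczyk} J. B. Krawczyk, S. Uryasev, Relaxation algorithms to find Nash equilibria with economic applications, Environ. Model. Assess. 5 (2000).
\bibitem{lubich} C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986).
\bibitem{marcotte} P. Marcotte, D. Zhu, Weak sharp solutions of variational inequalities, SIAM J. Optim. 9 (1998).
\bibitem{matignon} D. Matignon, Stability results for fractional differential equations with applications to control processing, Computational Engineering in Systems Applications 2 (1996).
\bibitem{nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer (2004).
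\bibitem{NI} H. Nikaido, K. Isoda, Note on non-cooperative convex games, Pacific J. Math. 5 (1955).
\bibitem{parise} F. Parise, A. Ozdaglar, A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis, arXiv:1712.08277 (2017).
\bibitem{rosen} J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33 (1965).
\bibitem{safonov} M. G. Safonov, V. V. Kulkarni, Zames-Falb multipliers for MIMO nonlinearities, Int. J. Robust Nonlinear Control 10 (2000).
\bibitem{source} A. Sultana, S. Valecha, Finite convergence criteria for normalized Nash equilibrium through weak sharpness and linear conditioning, arXiv:2302.00961 (2023).
\bibitem{tseng} P. Tseng, On linear convergence of iterative methods for the variational inequality problem, J. Comput. Appl. Math. 60 (1995).
\bibitem{uryasev} S. Uryas'ev, R. Y. Rubinstein, On relaxation algorithms in computation of noncooperative equilibria, IEEE Trans. Automat. Control 39 (1994).
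\bibitem{wang} Z. Wang, Y. Shen, M. M. Zavlanos, K. H. Johansson, Convergence analysis of the best response algorithm for time-varying games, arXiv:2309.00307 (2023).
\bibitem{zames} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).
\end{thebibliography}

\end{document}
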